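# Beyond Matching: The Exact On-Manifold Frontier of Interchange-Sobol Sensitivity with Exchangeable Donors

Claude

*Autonomous unpublished manuscript*

## Abstract

Interchange-Group Sobol Decomposition (IGSD) scores a transformer component by swapping in its activation from a donor prompt. It matches donors on the model's output in order to keep the swap on-manifold. We determine exactly how large the score can be when this succeeds. Assume that recipient and donor are exchangeable, and call a swap on-manifold if it preserves the law of the hidden state. Let $m$ be the normalized output mismatch of the pairs, and let $\iota$ be the fraction of output variance missed by the best affine probe on that state. Then the swap index satisfies

$$\arcsin\sqrt{\mathrm{ST}/2}\ \le\ \arcsin\sqrt{m/2}+\arcsin\sqrt{\iota},$$

and every triple allowed by this inequality occurs. In particular, for an affine readout, exact matching forces every on-manifold score to zero. Under the same donor assumption, we characterize the readouts of rational states that no finite, exactly matched, on-manifold swap can affect: they are those that are linearly decodable on every finite set. For balanced binary readouts of standard Gaussian states we prove a dimension-free quantitative version.

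## 1 Introduction

Activation patching is informative about a model's natural computation only if the patched state resembles the states the model produces by itself. Guo, Du and Chen (2026) address this requirement in IGSD by choosing donors that are close to the recipient in logit margin and attribution profile. They flag a swap index above one as off-manifold, and they propose tighter matching as the way to reduce the remaining risk. We ask how far that improvement can go.

Table 1 shows a difficulty that is already present in one dimension. A component writes $H\sim N(0,3/4)$ into an independent stream $R\sim N(0,1/4)$, and the output is $R+H$. Independent donors preserve the state distribution and recover the Sobol index $3/4$. Donors with exactly the same output inflate the variance of the state, shrink the index, and reverse the sign of the swap-minus-zero contrast $\delta$. The flag does not fire.

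| Donor rule | Law of swapped state | Swap index | Contrast $\delta$ |
|---|---|---|---|
| Independent | $N(0,1)$ | $3/4$ | $+3/8$ |
| Independent given the output | $N(0,11/8)$ | $3/16$ | $-3/16$ |

*Table 1: Motivating phenomenon. The clean state has law $N(0,1)$. The values are derived in Appendix B.2, Step 6.*

The cause is the additive residual stream. Two clean states and their two hybrids form a parallelogram, and this restricts what a distribution-preserving swap can do to any linear feature.

Our contributions are threefold, and all assume exchangeable donors. (1) We find the exact set of swap indices compatible with an on-manifold intervention, given donor mismatch and probe error. We also give a lower bound on the distribution shift behind a larger index (Proposition 1). (2) For finite experiments on rational states, we show that linear decodability is the only property of a readout that hides it from all exactly matched on-manifold swaps (Proposition 2). (3) For balanced binary readouts of standard Gaussian states, we bound the largest such swap effect above and below in terms of excess probe error, independently of dimension (Proposition 3).

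## 2 Related Work and Setup

### 2.1 Related work

**Validity of interventions.** Hooker et al. (2021) show that permutation importance forces extrapolation, and causal scrubbing (Chan et al., 2022) resamples among inputs that a hypothesis treats as equivalent. Grant et al. (2026) prove that exhaustive coordinate patching leaves most manifold shapes, and measure the divergence by a transport distance. Liu and Chen (2026) test detectors of harmful divergence. Tanyel and Ayvaz (2026) derive a first-order ceiling for the mean effect of a learned subspace patch. We optimize over donor rules, allow arbitrary downstream computation, and bound the signal that remains when there is no divergence.

**Exchangeable constructions.** Swap invariance imposes covariance constraints on knockoffs (Candès et al., 2018), and such constraints can limit power (Li and Fithian, 2021). The case $\iota=0$ of our inequality is a covariance calculation of this kind. Splitting variables into symmetric and antisymmetric parts is standard for exchangeable pairs (Stein, 1986). We know of no earlier version of the nonlinear frontier or of its extremal example.

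**Linear decodability.** Threshold functions are determined by their class masses and means (Chow, 1961), and are characterized by robustness to trades among arbitrarily many coalitions (Taylor and Zwicker, 1992). Related dualities connect power diagrams to clusterings and fusions (Borgwardt, 2013; Kleiner et al., 2024). Proposition 2 uses this duality, and its new step is to assemble any obstruction from stationary swaps between *pairs* with equal labels. Proposition 3 uses the theorems of Borell (1985) and Eldan (2015), with a rotation argument in the spirit of Kindler and O'Donnell (2012).

### 2.2 Setup

Fix a component. For a prompt $x$, let $z(x)\in\mathbb R^d$ collect everything that is read after the component has written. This includes other token positions, and the identities of the correct and foil tokens if they vary. Let $h(x)$ be the component's write, padded with zeros, and put $r=z-h$. The output is $F(z(x))$ for a measurable *readout* $F$.

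A recipient $A$ and a donor $B$ determine four states:

$$Z_A=z(A),\quad Z_B=z(B),\quad Z_S=r(A)+h(B),\quad Z_T=r(B)+h(A).$$

They satisfy

$$Z_A+Z_B=Z_S+Z_T. \tag{1}$$

Write $Y_A=F(Z_A)$, and likewise for $B,S,T$. An *experiment* consists of $z,h,F$ and the law of $(A,B)$, subject to the following assumption.

**Assumption 1 (Exchangeable donors).** $(A,B)$ and $(B,A)$ have the same law.

This holds when the two prompts are drawn independently given their matching features. A directed nearest-neighbor rule satisfies it once every pair is run in both directions. All quantities then refer to the pooled law of recipients and donors.

An experiment is *on-manifold* if $Z_S$ has the law of $Z_A$, and *exactly matched* if $Y_A=Y_B$ almost surely. The first condition is stronger than the support condition in the IGSD vocabulary. It is weaker than preserving the joint law of $(r,h)$.

## 3 The On-Manifold Frontier

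### 3.1 Donor mismatch and probe error

With $V=\operatorname{Var}(Y_A)$, define

$$\mathrm{ST}=\frac{\mathbb E(Y_S-Y_A)^2}{2V},\qquad m=\frac{\mathbb E(Y_B-Y_A)^2}{2V},\qquad \iota=\min_{\ell\text{ affine}}\frac{\mathbb E(Y_A-\ell(Z_A))^2}{V}.$$

The first quantity is the population swap index of IGSD. The *mismatch* $m\in[0,2]$ is zero for exact matching and one for independent donors. The *probe error* $\iota\in[0,1]$ is $1-R^2$. Neither $m$ nor $\iota$ requires an intervention.

### 3.2 Theoretical guarantees

Appendix B states and proves three results. First, under finite second moments, every on-manifold experiment satisfies

$$\mathrm{ST}\le\Gamma(m,\iota):=\begin{cases}\big(\sqrt{m(1-\iota)}+\sqrt{\iota(2-m)}\big)^2,& m/2+\iota\le1,\\ 2,&\text{otherwise},\end{cases}\tag{2}$$

and every value in $[0,\Gamma(m,\iota)]$ is attained (Proposition 1). Two special cases are $\Gamma(m,0)=m$ and $\Gamma(0,\iota)=2\iota$. If $\sqrt{\mathrm{ST}}$ exceeds $\sqrt m+\sqrt{2\iota}$ by $e>0$, the swap shifts an observable two-dimensional law by at least $e^2/(1+\sqrt2e)$ in Wasserstein distance. The leading constant is optimal.

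Second, a readout on $\mathbb Q^d$ is unaffected by every finite, exactly matched, on-manifold experiment if and only if it agrees on each finite set with an argmax of affine functions (Proposition 2).

Third, consider a balanced $\pm1$ readout of a standard Gaussian state. Let $\varepsilon$ be its normalized excess probe error over a half-space. The supremum of its exactly matched on-manifold indices lies between $c\,\varepsilon/\log(2\pi/\varepsilon)$ and $2\sqrt\varepsilon$, for a universal $c>0$ (Proposition 3).

## 4 Examples and Consequences

### 4.1 The optimal off-manifold flag

Given $m$ and $\iota$, the smallest threshold that no on-manifold experiment exceeds is $\Gamma(m,\iota)$. The fixed threshold one errs in both directions. In the second row of Table 1, the correct threshold is zero. Conversely, take $Z_A$ uniform on $\{\pm1\}^2$, $F(z)=z_1z_2$ and $Z_B=-Z_A$, and let the component write the first coordinate. This experiment is exactly matched and on-manifold, yet $\mathrm{ST}=2$.

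### 4.2 The limit of tighter matching

The mis-specification bound of Guo et al. compares $\mathrm{ST}$ with an ideal index $\mathrm{ST}^\star$. By (2), every on-manifold experiment has

$$\mathrm{ST}^\star-\mathrm{ST}\ \ge\ \mathrm{ST}^\star-\Gamma(m,\iota).$$

For an affine readout, the right side tends to the whole of $\mathrm{ST}^\star$ as $m\to0$. This holds whatever other features are matched.

The zero-ablation index is nonnegative, so on-manifold we also have $\delta\le\Gamma(m,\iota)$. For example, a contrast of $0.446$, the size reported for $\mathrm{Attn}_{\mathrm{L9}}$ on IOI, is compatible with exact on-manifold matching only if $\iota\ge0.223$. Guo et al. do not report $m$ or $\iota$, and we do not claim that their measurements violate (2).

## 5 Discussion and Limitations

Matching on the output removes the variation through which a linearly read component can act on-manifold. An exchangeable design must therefore accept some output mismatch, accept some distribution shift, or measure only an effect permitted by the probe's error.

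Some symmetry between recipients and donors is necessary. If donors may come from another population, take $Z_B=Z_A$ and $h(B)-h(A)=Z'-Z_A$, with $Z'$ an independent copy of $Z_A$. An affine readout then has $m=\iota=0$ and $\mathrm{ST}=1$ on-manifold.

Our statements concern populations, and we report no measurements on pretrained models. Probe error should be estimated on held-out prompts. The frontier is informative only when $m/2+\iota<1$, which may fail in early layers or when the answer tokens vary. The attaining examples choose the component, so they do not assert that a given trained component has a large effect. Finally, the upper bound in Proposition 3 is sharp, but we have not closed the gap between it and the lower bound.

# Appendix

**Organization.** Appendix A fixes notation. Appendix B.1 turns distributions of parallelograms into experiments, and Appendices B.2–B.4 prove Propositions 1–3.

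## A Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, $|\cdot|$ for the Euclidean norm, and $[x]$ for the unit point mass at $x$. A random quadruple $(Z_A,Z_B,Z_S,Z_T)$ is *admissible* if it satisfies (1) and has the same law as $(Z_B,Z_A,Z_T,Z_S)$. Every experiment produces an admissible quadruple.

## B Theoretical Foundations

### B.1 Realization: Statement and Proof

**Lemma 1.** Every admissible quadruple, with any readout, arises from an experiment. If its support is finite and $F$ is real-valued, the component can be the attention block of a one-layer pre-norm transformer whose logit margin is $F$.

*Proof.* Let prompts be tuples $\omega=(a,b,s,t)$ with $a+b=s+t$. Set $z(\omega)=a$ and $h(\omega)=(a-s)/2$. Draw $A=(a,b,s,t)$ from the given law and take $B=(b,a,t,s)$. The pair is exchangeable. Since $h(B)=(b-t)/2=(s-a)/2$, the hybrids are $s$ and $t$.

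For the transformer, use RMSNorm and the stream $\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R$. Give each $\omega$ two tokens, with embeddings $(0,h(\omega),0,p_\omega)$ and $(r(\omega),0,1,0)$. Choose $p_\omega$ so that all first tokens have equal norm. Uniform attention, with a scaled copy of the second block into the first, writes $(h(\omega),0,0,0)$ at the last position.

All later computation reads only the resulting vector $(z,0,1,0)$. RMSNorm is injective on such vectors, and a ReLU MLP can interpolate any values at finitely many distinct inputs. Choose the MLP so that the stream becomes $(F(z),\sqrt{C^2-F(z)^2},0,\dots,0)$ at all clean and hybrid states, for a large constant $C$. These vectors have equal norm, so the final normalization and an unembedding return $F(z)$. ∎

### B.2 Proposition 1: The Exact Frontier

**Assumption 2 (Second moments).** $Z_A,Z_S,Y_A,Y_S$ are square-integrable, and $V>0$.

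Let $\ell$ be the best affine probe, and write $L_A=\ell(Z_A)$, and likewise for $B,S,T$. Define angles in $[0,\pi/2]$ by

$$\sin^2\varphi=m/2,\qquad \sin^2\theta=\iota.$$

Then $\Gamma(m,\iota)=2\sin^2\min(\varphi+\theta,\pi/2)$. Let $W$ be the 2-Wasserstein distance between the laws of $(L_S,Y_S-L_S)/\sqrt V$ and $(L_A,Y_A-L_A)/\sqrt V$.

**Proposition 1 (Exact frontier).** Let Assumptions 1 and 2 hold.

(i) *(Upper bound)* Every on-manifold experiment satisfies $\mathrm{ST}\le\Gamma(m,\iota)$.

(ii) *(Attainment)* For all $m\in[0,2]$, $\iota\in[0,1]$ and $t\in[0,\Gamma(m,\iota)]$, some on-manifold experiment has mismatch $m$, probe error $\iota$ and index $t$. If $\varphi+\theta\le\pi/2$ is a rational multiple of $\pi$, the experiment can be realized by a one-layer transformer on finitely many prompts.

(iii) *(Forced shift)* In any experiment with $e:=\sqrt{\mathrm{ST}}-\sqrt m-\sqrt{2\iota}>0$,

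$$W\ge\frac{e^2}{1+\sqrt2\,e}.$$

There are experiments with $e\to0$ and $W/e^2\to1$.

*Proof.* Normalize $\mathbb EY_A=0$ and $V=1$. Least squares gives $\|L_A\|=\cos\theta$, $\langle Y_A,L_A\rangle=\cos^2\theta$ and $\|Y_A-L_A\|=\sin\theta$.

*Step 1 (symmetric and antisymmetric parts).* For $X=X(A,B)$, put $X^\pm=(X(A,B)\pm X(B,A))/2$. By exchangeability, every symmetric variable is orthogonal to every antisymmetric one. The definition of $m$ and identity (1) give

$$\|Y_A^-\|=\sin\varphi,\qquad L_S^+=L_A^+. \tag{3}$$

*Step 2 (upper bound).* On-manifold, $\|Y_S\|=1$, so $\mathrm{ST}=1-\langle Y_A,Y_S\rangle\le2$. We may therefore assume $\varphi+\theta<\pi/2$.

Put $u=L_A/\cos\theta$ and $v=L_S/\cos\theta$. These are unit vectors with $\langle Y_A,u\rangle=\langle Y_S,v\rangle=\cos\theta$. By (3), $\|u^-\|=\|v^-\|=\sin\alpha$ for some $\alpha\in[0,\pi/2]$. Cauchy–Schwarz on the two parts gives

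$$\cos\theta\le\cos\varphi\cos\alpha+\sin\varphi\sin\alpha=\cos(\alpha-\varphi),$$

so $\alpha\le\varphi+\theta$. Consequently,

$$\langle Y_A,v\rangle=\cos\theta+\langle Y_A^-,v^--u^-\rangle\ge\cos\theta-2\sin\varphi\sin(\varphi+\theta)=\cos(2\varphi+\theta).$$

The angle between $Y_A$ and $v$ is thus at most $2\varphi+\theta$, and the angle between $v$ and $Y_S$ is $\theta$. By the triangle inequality for angles, $\mathrm{ST}\le1-\cos(2\varphi+2\theta)$. This proves (i).

*Step 3 (an extremal rotation).* Suppose $\varphi+\theta\le\pi/2$, and set $\tau=2\varphi+2\theta$. For an angle $\psi$, let $\chi(\psi)\in\mathbb R^2$ be $(1,0)$ if $\sin\psi>0$ and $(0,1)$ if $\sin\psi<0$. For a sign $\sigma$, define

$$z(\psi,\sigma)=(\cos\psi,\ \sigma\chi(\psi))\in\mathbb R^3,\qquad F(z(\psi,\sigma))=\cos(\psi+\theta).$$

The readout is well defined because the state determines $\psi$ modulo $2\pi$. The random sign will hide the orientation of $\psi$ from affine probes.

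Draw $\psi$ uniformly on the circle, and put

$$\psi_A=\psi,\qquad \psi_B=-\psi-\tau,\qquad \psi_S=\psi+\tau,\qquad \psi_T=-\psi.$$

The first coordinates satisfy (1). Also $\chi(\psi_T)\ne\chi(\psi_A)$ and $\chi(\psi_S)\ne\chi(\psi_B)$ almost surely. Take independent fair signs $\sigma,\sigma'$, independent of $\psi$, and distinguish two cases.

- If $\chi(\psi_A)\ne\chi(\psi_B)$, then $\chi(\psi_S)=\chi(\psi_A)$ and $\chi(\psi_T)=\chi(\psi_B)$. Set $\sigma_A=\sigma_S=\sigma$ and $\sigma_B=\sigma_T=\sigma'$.
- If $\chi(\psi_A)=\chi(\psi_B)$, then $\chi(\psi_S)=\chi(\psi_T)$. Set $\sigma_A=-\sigma_B=\sigma$ and $\sigma_S=-\sigma_T=\sigma'$.

In both cases the last two coordinates satisfy (1). Replace $\psi$ by $-\psi-\tau$, and replace $(\sigma,\sigma')$ by $(\sigma',\sigma)$ in the first case and by $(-\sigma,-\sigma')$ in the second. This preserves the law and exchanges $A\leftrightarrow B$ and $S\leftrightarrow T$, so the quadruple is admissible. Each state has a uniform angle and an independent fair sign, so the experiment given by Lemma 1 is on-manifold.

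The outputs are

$$Y_A=\cos(\psi+\theta),\qquad Y_B=\cos(\psi+\theta+2\varphi),\qquad Y_S=\cos(\psi+\theta+\tau).$$

Hence the mismatch is $1-\cos2\varphi=m$, and $\mathrm{ST}=1-\cos\tau=\Gamma(m,\iota)$. The last two coordinates of $Z_A$ have mean zero given $\psi$. The best affine probe is therefore $\cos\theta\cos\psi$, with error $\sin^2\theta=\iota$.

If $\tau/\pi$ is rational, choose an even $n\ge4$ with $\tau\in(2\pi/n)\mathbb Z$, and draw $\psi$ uniformly from the odd multiples of $\pi/n$. This set avoids $\sin\psi=0$, is invariant under the maps above, and has $\mathbb Ee^{i\psi}=\mathbb Ee^{2i\psi}=0$. All the calculations remain valid, and the support is finite.

*Step 4 (the remaining values).* Step 3 attains $\mathrm{ST}=2$ at $(m,\iota)=(0,1)$ and $(2,0)$. To attain it at $(2,1)$, take $Z_A=(z_1,z_2)$ uniform on $\{\pm1\}^2$, $F=z_1z_2$, $Z_B=Z_S=(-z_1,z_2)$ and $Z_T=Z_A$.

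Run these three experiments independently and concatenate their states. Use the output $\sum_j\sqrt{p_j}\,Y^{(j)}$, where the $Y^{(j)}$ are standardized and $p$ is a probability vector. By independence, $m$, $\iota$ and $\mathrm{ST}$ are the $p$-averages of their values in the three experiments. This covers the triangle $m/2+\iota\ge1$.

To obtain $t<\Gamma$, replace $(Z_S,Z_T)$ by $(Z_A,Z_B)$ with independent probability $1-t/\Gamma$. Together with Lemma 1, this proves (ii).

*Step 5 (forced shift).* Now drop the on-manifold condition. The definition of $W$ gives $\|Y_S-L_S\|\le\sqrt\iota+W$ and $\|L_S\|\le\|L_A\|+W$. Put $w=\sqrt{2W+W^2}$. By (3) and $\|L_A\|\le1$,

$$\|L_S^-\|^2-\|L_A^-\|^2=\|L_S\|^2-\|L_A\|^2\le w^2.$$

Therefore

$$\|L_S^--Y_A^-\|\le\|L_A^-\|+w+\|Y_A^-\|\le\|L_A^--Y_A^-\|+w+\sqrt{2m}.$$

The symmetric parts of $L_S-Y_A$ and $L_A-Y_A$ agree, so $\|L_S-Y_A\|\le\sqrt\iota+w+\sqrt{2m}$. Adding the bound on $\|Y_S-L_S\|$ yields

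$$\sqrt{2\,\mathrm{ST}}\le\sqrt{2m}+2\sqrt\iota+W+w,$$

that is, $\sqrt2e\le W+w$. If $W\ge\sqrt2e$, the claim is immediate. Otherwise $(\sqrt2e-W)^2\le2W+W^2$, which rearranges to the claim.

*Step 6 (the leading constant).* Let $h\sim N(0,s)$ and $r\sim N(0,1-s)$ be independent, and let $F(z)=z$. Draw $A,B$ independently given their common output. Then $h(B)-h(A)\sim N(0,2s(1-s))$ is independent of $Z_A$. Thus

$$m=\iota=0,\qquad e^2=\mathrm{ST}=s(1-s),\qquad Z_S\sim N(0,1+2e^2),\qquad W=\sqrt{1+2e^2}-1.$$

Letting $s\to0$ completes (iii). In this model, independent donors give $\mathrm{ST}=s$, and the zero-ablation index is $\mathbb Eh^2/2=s/2$. Table 1 is the case $s=3/4$. ∎

**Scope.** Step 2 uses the on-manifold condition only through the three second moments of $(Y_S,L_S)$. Parts (i) and (iii) use affineness only through $L_A+L_B=L_S+L_T$. The least-squares probe may therefore also include square-integrable nonlinear features of unswapped positions. Its coefficients may depend on the answer tokens whenever recipient and donor share them.

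### B.3 Proposition 2: Which Readouts Are Invisible

Here $F:\mathbb Q^d\to\mathcal Y$ takes values in an arbitrary label set, such as margins or predicted tokens. Call $F$ *linearly decodable* on a finite set $D$ if there are affine functions $\ell_y$, $y\in F(D)$, such that

$$\ell_{F(x)}(x)>\ell_y(x)\qquad\text{for all }x\in D,\ y\in F(D)\setminus\{F(x)\}. \tag{4}$$

**Proposition 2 (Invisibility equals linear decodability).** Under Assumption 1, the following are equivalent.

(a) Every exactly matched, on-manifold experiment with readout $F$ and finitely many states in $\mathbb Q^d$ has $Y_S=Y_A$ almost surely.

(b) $F$ is linearly decodable on every finite subset of $\mathbb Q^d$.

*Proof. Step 1 (decodability implies invisibility).* Apply (b) to the support of $Z_A$, which is also the support of $Z_S$. Let $\Phi=\max_y\ell_y$. Exchangeability, exact matching and (1) give

$$\mathbb E\,\ell_{Y_A}(Z_S)=\tfrac12\mathbb E\big[\ell_{Y_A}(Z_S)+\ell_{Y_A}(Z_T)\big]=\mathbb E\,\ell_{Y_A}(Z_A)=\mathbb E\,\Phi(Z_A)=\mathbb E\,\Phi(Z_S).$$

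Thus $Y_A$ attains the maximum at $Z_S$ almost surely, and (4) gives $Y_S=Y_A$.

*Step 2 (circuits).* Assume (a) from now on. A *move* is a rational tuple $(a,b,s,t)$ with $a+b=s+t$ and $F(a)=F(b)$. Its increment is $[s]+[t]-[a]-[b]$. Call it *active* if $F(s)$ or $F(t)$ differs from $F(a)$. Write $\mu\to\nu$ if $\nu-\mu$ is a finite nonnegative combination of increments.

A *circuit* is a finite positive combination of moves with total increment zero. Normalize its weights, and exchange $(a,b,s,t)$ with $(b,a,t,s)$ with probability $1/2$. By Lemma 1, this gives an exactly matched on-manifold experiment. Hence **no circuit contains an active move**.

*Step 3 (spreading).* Let $x_i=p+(i/n)(q-p)$ for rational $p,q$, and fix $0<k<n$. With $c_i=\min(i,k)\,(n-\max(i,k))/n$, taking second differences gives

$$\sum_{i=1}^{n-1}c_i\big([x_{i-1}]+[x_{i+1}]-2[x_i]\big)=(1-k/n)[p]+(k/n)[q]-[x_k]. \tag{5}$$

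Each $(x_i,x_i,x_{i-1},x_{i+1})$ is a move. By induction on the support size, $[z]\to\nu$ for every finitely supported probability measure $\nu$ with rational atoms, rational weights and mean $z$.

*Step 4 (collapsing).* Let $F(p)=F(q)$, and let $\lambda\in(0,1)$ be rational. Put $z=(1-\lambda)p+\lambda q$ and $z'=p+q-z$. The move $(p,q,z,z')$, followed by spreading $z$ and $z'$ back onto $p$ and $q$, is a circuit. By Step 2, $F(z)=F(p)$. Each label class is therefore closed under rational convex combinations.

So if $F(p)=F(q)$, every $(x_{i-1},x_{i+1},x_i,x_i)$ is also a move, and (5) can be run backwards. By induction, $\mu\to[z]$ for every finitely supported rational probability measure $\mu$ that lies in one class and has mean $z$.

*Step 5 (a failure of decodability gives an active circuit).* Suppose (4) is infeasible on a finite set $D$. Gordan's theorem of the alternative gives rational weights $\lambda_{x,y}\ge0$, indexed by the constraints in (4) and not all zero, such that

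$$\sum_{x,y}\lambda_{x,y}\big(\ell_{F(x)}(x)-\ell_y(x)\big)=0$$

for every affine family $(\ell_y)$. Set $\lambda_{x,F(x)}=0$ and define

$$\mu_y=\sum_{x:F(x)=y}\Big(\sum_{y'}\lambda_{x,y'}\Big)[x],\qquad \nu_y=\sum_x\lambda_{x,y}[x].$$

Varying $\ell_y$ shows that $\mu_y$ and $\nu_y$ have equal mass and equal first moment. Steps 4 and 3 then give $\mu_y\to\nu_y$. Since $\sum_y\mu_y=\sum_y\nu_y$, all these moves together form a circuit.

For some $y$, the measure $\mu_y$ is nonzero. It lies inside class $y$, whereas $\nu_y$ lies outside that class. Inactive moves preserve the mass of every class, so the circuit contains an active move. This contradicts Step 2. ∎

### B.4 Proposition 3: A Dimension-Free Bound for Gaussian States

Let $G$ be standard Gaussian in $\mathbb R^d$, and let $F:\mathbb R^d\to\{\pm1\}$ be measurable with $\mathbb EF(G)=0$. Put

$$q=|\mathbb E[GF(G)]|,\qquad \varepsilon=1-\tfrac\pi2q^2\in[0,1].$$

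Since $\iota=1-q^2$, the number $\varepsilon$ is $\pi/2$ times the excess of $\iota$ over its value $1-2/\pi$ for a half-space through the origin. Let $\Pi(F)$ be the supremum of $\mathrm{ST}$ over exactly matched on-manifold experiments with readout $F$ and $Z_A\sim G$.

**Proposition 3 (Excess probe error controls visibility).** Under Assumption 1, there is a universal $c>0$ such that, for every $d$ and every such $F$,

$$\frac{c\,\varepsilon}{\log(2\pi/\varepsilon)}\ \le\ \Pi(F)\ \le\ 2\Pr\Big(|N|\le\sqrt{-\log(1-\varepsilon)}\Big)\ \le\ 2\sqrt\varepsilon,$$

where $N\sim N(0,1)$ and the endpoints are read by continuity. For every $\varepsilon$, some readout on $\mathbb R^3$ attains the middle inequality.

We use two published results. For a measurable set $E$, let $\mathcal S_\rho(E)$ be the probability that two standard Gaussian vectors with correlation $\rho\in(0,1)$ both lie in $E$. Let $H$ be a half-space of the same Gaussian measure, and put

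$$\Delta(E)=\mathcal S_\rho(H)-\mathcal S_\rho(E),\qquad \eta(E)=|\mathbb E[G\mathbf 1_H(G)]|^2-|\mathbb E[G\mathbf 1_E(G)]|^2.$$

Borell (1985) proves $\Delta(E)\ge0$. Eldan (2015, Theorem 2) proves that if $E$ has measure $1/2$ and $0<\eta(E)<e^{-1/\rho}$, then

$$\Delta(E)\ge c_0\sqrt{1-\rho}\;\frac{\eta(E)}{|\log\eta(E)|} \tag{6}$$

for a universal $c_0>0$.

*Proof.* Let $p=\Pr(Y_S\ne Y_A)$, so that $\mathrm{ST}=2p$.

*Step 1 (upper bound and equality).* Choose a unit vector $u$ with $\mathbb E[(u^\top G)F(G)]=q$. Exchangeability, exact matching and (1) give $\mathbb E[Y_A\,u^\top Z_S]=q$. The on-manifold condition gives $\mathbb E[Y_S\,u^\top Z_S]=q$.

Choose $t$ with $\Pr(|N|\le t)=p$. Among events of probability $1-p$, the tail event maximizes the integral of $|N|$. Averaging the two identities therefore gives

$$q\le\mathbb E\big[|u^\top Z_S|\,\mathbf 1_{Y_S=Y_A}\big]\le\mathbb E\big[|N|\,\mathbf 1_{|N|>t}\big]=\sqrt{2/\pi}\,e^{-t^2/2}.$$

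Thus $t^2\le-\log(1-\varepsilon)$, which is the middle inequality. Enclosing a square in a disc gives $\Pr(|N|\le t)^2\le1-e^{-t^2}$ for all $t$, and hence the last inequality.

For equality, let $F(z)=\operatorname{sign}z_1$ when $|z_1|>t$, and $F(z)=\operatorname{sign}(z_2z_3)$ otherwise. Take $Z_A=(G_1,G_2,G_3)$ and

$$Z_B=(G_1,-G_2,-G_3),\quad Z_S=(G_1,-G_2,G_3),\quad Z_T=(G_1,G_2,-G_3).$$

This quadruple is admissible, exactly matched and on-manifold. It has $1-\varepsilon=e^{-t^2}$ and $p=\Pr(|N|\le t)$.

*Step 2 (an experiment for every readout).* Let $G'$ be an independent copy of $G$, and set $X=(G+G')/\sqrt2$ and $X'=(G-G')/\sqrt2$. Define

$$p_\pm(g)=\Pr\big(F(X)=F(X')=\pm1\mid G=g\big),\qquad Uf(g)=\mathbb E[f(X)\mid G=g].$$

The vectors $X,X'$ are independent, so $\mathbb E(p_++p_-)(G)=1/2$. They are exchangeable given $G$, so $p_+-p_-=UF$.

Draw $g$ with density $2(p_++p_-)$ relative to Gaussian measure. Given $g$, draw signs $y,y'$, each with law proportional to $(p_+(g),p_-(g))$. Couple them so that they differ with probability $2\min(p_+,p_-)/(p_++p_-)$. Given $(g,y,y')$, independently draw $(Z_A,Z_B)$ and $(Z_S,Z_T)$ from the law of $(X,X')$ conditioned on $G=g$ and on the common label being $y$ and $y'$, respectively.

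Both pairs sum to $\sqrt2g$, and each is conditionally exchangeable, so the quadruple is admissible. Each pair has the overall law of $(X,X')$ given $F(X)=F(X')$. Its marginals are standard Gaussian because $F$ is balanced. The experiment is therefore exactly matched and on-manifold, and

$$p=4\,\mathbb E\min(p_+,p_-)(G)=1-2\,\mathbb E|UF(G)|. \tag{7}$$

*Step 3 (reduction to the noise stability deficit).* The operator $U$ is the Gaussian noise operator with $\rho=1/\sqrt2$. It is self-adjoint and positive semidefinite. The classical formula for bivariate normal probabilities gives, for a half-space $H$ with threshold $t$,

$$4\big(\mathcal S_\rho(H)-\Pr(G\in H)^2\big)=\frac2\pi\int_0^\rho\frac{e^{-t^2/(1+a)}}{\sqrt{1-a^2}}\,da\le\frac12,$$

with equality at $t=0$.

Let $K=\operatorname{sign}(UF)$, with $\operatorname{sign}0=1$, and let $\bar K=K-\mathbb EK$. Borell's theorem gives $\langle\bar K,U\bar K\rangle\le1/2$. For $E=\{F=1\}$, we have $\langle F,UF\rangle=1/2-4\Delta(E)$. Since $F$ has mean zero, Cauchy–Schwarz for $U$ yields

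$$\mathbb E|UF(G)|=\langle F,U\bar K\rangle\le\sqrt{\big(\tfrac12-4\Delta(E)\big)\cdot\tfrac12}.$$

Substituting in (7) gives $p\ge1-\sqrt{1-8\Delta(E)}\ge4\Delta(E)$.

Finally, $\eta(E)=\varepsilon/(2\pi)\le1/(2\pi)<e^{-\sqrt2}$. Thus (6) applies whenever $\varepsilon>0$, and the lower bound follows. ∎
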